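# How Far Can Spiking Attention Collapse Its Operands? A One-Channel Reduction for Dot-Product Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A spike-driven attention head can send many query–key pairs to the same score. We determine how severe this collapse can be when the query and key alphabets both span $\mathbb R^d$. For a set $S$ of $C\ge2$ real numbers, let $F_d(S)$ be the largest product of the sizes of two such alphabets whose dot products all lie in $S$. We prove that
$$C\,F_{d-1}(S)\le F_d(S)\le45\,C\,F_{d-1}(S)$$
for every $S$ and every $d\ge2$. Consequently, the least number of scores produced by at least $N$ operand pairs is $\Theta(N^{1/(d+1)})$, with constants independent of $d$. Single-spike codes with a geometric decoder attain this order. In contrast, raw count decoding at fixed width and latency $T\to\infty$ always produces at least $N^{1/d}T^{-o(1)}$ scores. Finally, at fixed width, the largest crossover length of the two-budget attention envelope over spanning alphabets tends to $d+1$ as the number of scores grows.

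## 1 Introduction

Spike-driven Transformers compute attention from queries and keys with finitely many possible values (Zhou et al., 2023; Yao et al., 2023). Their expressivity can therefore be studied by counting. Anonymous (2026) bounds the score traces of a head by two budgets, one governed by the operand alphabets and the other by the score alphabet. The second budget reflects *product collisions*, in which different operand pairs receive the same score.

That analysis does not say how small the score alphabet can be. Some hypothesis is necessary, since arbitrarily large alphabets in orthogonal subspaces produce a single score. We assume that both alphabets span $\mathbb R^d$. Every nonzero score table takes this form after repeated rows and columns are removed, with $d$ equal to its rank.

Under this hypothesis, an operand is determined by its scores against a basis. Thus $C$ scores accommodate at most $C^{2d}$ operand pairs, while the full spike-count grid provides at least $(C/d)^d$. This leaves a factor of two in the exponent. We ask: **how many operand pairs can a head of width $d$ collapse into a prescribed set of scores?**

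We answer this for every score set, up to a constant factor per channel. The first channel can contribute a factor of order $C^2$, depending on the multiplicative structure of the scores. Every further channel contributes a factor of order $C$. The contributions are as follows.

- **A reduction to one channel.** For every set $S$ of $C\ge2$ real numbers, $F_d(S)$ is within a factor $45^{d-1}$ of $F_1(S)C^{d-1}$.
- **An optimal lower bound on distinct scores.** Spanning alphabets with $N$ operand pairs produce at least $N^{1/(d+1)}/45$ scores. A spiking construction matches this up to an absolute constant in every dimension.
- **Consequences for decoders and attention.** At fixed width, the extremal exponent of $C$ is $d+1$ for general decoders. For raw count decoding it is $d$, up to a factor $T^{o(1)}$. The exponent $d+1$ also determines the largest limiting crossover between the two budgets.

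## 2 Related Work

**Spiking expressivity.** Nguyen et al. (2025) count the input regions of discrete-time spiking networks. Anonymous (2026) shows that raw count decoding produces at most $dT^2+1$ scores, whereas generic vector shifts separate all operand pairs. Our lower bound applies to every fixed decoder and shift for which the resulting alphabets span.

**Few scalar products.** The closest earlier result is the identity $F_d(\{0,1\})=(d+1)2^d$ of Kupavskii and Weltge (2022). Kupavskii and Tsarev (2024) prove a stability version, and our construction pads coordinates as in their examples. For nonnegative integer scores of mean at most $t$, where $t\ge1$, the constant-submatrix theorem of Hunter et al. (2024, Theorem 1.13) implies a bound of $2^{O(t\sqrt d)}C^d$ pairs. These results are stronger than ours for small integer scores. They do not determine the growth in $C$ at fixed width or cover arbitrary real scores.

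**Incidence geometry.** In the plane, the bound $O(C^3)$ follows from Szemerédi and Trotter (1983). We know of no earlier bound with exponent $d+1$ for $d\ge3$. Work on the dot products or distances of a single set (Solymosi & Vu, 2008; Lu, 2026) concerns a different problem, since here only products *between* the two sets are constrained.

Our proof uses the crossing distance of Chazelle and Welzl (1989) and counts nearby points on lines, in the spirit of Székely (1997) and Solymosi (2005). Induction through hyperplanes appears in both Solymosi–Vu and Kupavskii–Weltge. The additional step here is a median split of the keys: one half bounds neighborhoods from above, and the other bounds them from below.

## 3 Preliminaries

**Spiking operands.** A constant-drive leaky integrate-and-fire (LIF) neuron with drive $z$, leakage $\beta$ and threshold $\vartheta$ emits spikes $\epsilon_t$ and updates its potential $w_t$ by
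$$\epsilon_t=\mathbf 1\{\beta w_{t-1}+z\ge\vartheta\},\qquad w_t=\beta w_{t-1}+z-\vartheta\epsilon_t,\qquad 1\le t\le T.\tag{1}$$
A decoder returns $\sum_ta_t\epsilon_t$, and count decoding takes $a_t=1$. *Recovery* adds a fixed shift to the decoded vector, while *raw* decoding adds none. A head of width $d$ thus has finite query and key alphabets $U,V\subset\mathbb R^d$. Its scores are the numbers $\langle u,v\rangle$, compared by exact equality. We call $(U,V)$ a *spanning pair* if each set linearly spans $\mathbb R^d$.

**The two budgets.** For $m$ retained input states and $s$ tokens, let $D^{\rm real}$ count the realizable $m$-tuples of $s\times s$ score matrices. Let $C$ be the number of scores on the global alphabets. Let $B_Q\le|U|$ and $B_K\le|V|$ cap the numbers of states exposed simultaneously, and put $\bar c=\min\{C,B_QB_K\}$. The branch and score budgets of Anonymous (2026, Corollary 2) have logarithmic rates $s\log(B_QB_K)$ and $s^2\log\bar c$ per retained state. When $\bar c\ge2$, these rates agree at
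$$s_{\rm crit}=\frac{\log(B_QB_K)}{\log\bar c}.\tag{2}$$

## 4 Theory: From One Channel to a Full Head

We first reduce the width and then apply the reduction to decoders and attention traces. Appendix A contains the complete proofs.

### 4.1 Collapse capacity of a score set

**Definition 1 (Collapse capacity).** *For $S\subset\mathbb R$ of finite size $C\ge2$, let $F_d(S)$ be the maximum of $|U||V|$ over spanning pairs in $\mathbb R^d$ whose scores all belong to $S$.*

Scores against a basis give $|U|,|V|\le C^d$. In one dimension,
$$F_1(S)=\max\{|X||Y|:XY\subseteq S,\ X,Y\not\subseteq\{0\}\},\qquad C\le F_1(S)\le C^2,\tag{3}$$
where $XY=\{xy:x\in X,\ y\in Y\}$. The lower bound takes $X=S$ and $Y=\{1\}$.

### 4.2 Removing one channel

Let $\pi_H$ denote orthogonal projection onto a linear hyperplane $H$. Projecting queries onto $H$ preserves their scores against keys in $H$. The following proposition chooses $H$ so that many pairs survive.

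**Proposition 1 (Projection onto a key hyperplane).** *Let $d\ge2$ and let $U,V\subset\mathbb R^d$ be finite. Suppose that $V$ spans $\mathbb R^d$, each key has at most $C$ scores on $U$, and $|U|>6C$. Then some linear hyperplane $H$ spanned by keys satisfies*
$$|\pi_H(U)|\,|V\cap H|\ge\frac{|U||V|}{45C}.\tag{4}$$

**Theorem 1 (One-channel reduction).** *For every $S\subset\mathbb R$ of finite size $C\ge2$ and every $d\ge2$,*
$$C\,F_{d-1}(S)\le F_d(S)\le45\,C\,F_{d-1}(S).\tag{5}$$
*Hence, for every $d\ge1$,*
$$F_1(S)C^{d-1}\le F_d(S)\le45^{d-1}F_1(S)C^{d-1}\le45^{d-1}C^{d+1}.\tag{6}$$

The theorem also identifies the cause of any large excess over $C^d$. If a spanning pair has $|U||V|\ge\Lambda\,45^{d-1}C^d$, then its score set contains a product set $XY$ with $|X||Y|\ge\Lambda C$.

**Example 1 (The constant and the field).** For $S=\{-1,1\}$, we have $F_1(S)=4$, and the pair $U=S^2$, $V=\{\pm e_1,\pm e_2\}$ gives $F_2(S)=16$. The best constant in the upper bound of (5) therefore lies between $2$ and $45$. Over a finite field with $C$ elements, taking both alphabets to be the whole space gives $C^{2d}$ pairs. Linear algebra alone therefore cannot prove (6).

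### 4.3 Extremal collapse under temporal decoding

**Proposition 2 (Single-spike construction).** *For all integers $C\ge2$ and $1\le p\le d$, there is a spanning pair with exactly $C$ scores and*
$$|U|\ge\tfrac12C^p,\qquad |V|\ge\tfrac12C^{d+1-p}.\tag{7}$$
*On a suitable finite input set, these are the alphabets of two constant-drive LIF branches with latency $T=2C-2$ and decoder $a_t=2^{t-C}$. Each neuron fires at most once.*

**Theorem 2 (Least number of scores).** *For integers $N,d\ge1$, let $C_{\min}(N,d)$ be the least number of scores of a spanning pair in $\mathbb R^d$ with $|U||V|\ge N$. Then*
$$\frac1{45}N^{1/(d+1)}\le C_{\min}(N,d)\le3N^{1/(d+1)}.\tag{8}$$
*For odd $d$ and $n\ge d$, the same bounds hold with $N=n^2$ when both alphabets must have exactly $n$ elements. For distinct Hadamard products, (8) holds with $3d$ in place of $3$.*

The decoder in Proposition 2 has distinct subset sums, so it loses no spike history. It nevertheless permits the worst possible order of collapse under multiplication. Raw count decoding is more constrained.

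**Corollary 1 (Raw count decoding).** *Let $U,V\subseteq\{0,\dots,T\}^d$ be a spanning pair with $C\ge2$ scores. Let $\tau$ be the largest number of positive divisors of an integer in $[1,dT^2]$. Then*
$$|U||V|\le45^{d-1}(\tau+2)C^d.\tag{9}$$
*For fixed $d$ and $T\to\infty$, this gives $C\ge(|U||V|)^{1/d}T^{-o(1)}$. The full count grid satisfies $|U||V|\ge(C/d)^d$.*

### 4.4 From score collapse to the attention envelope

Theorem 1 links the two budgets. It also bounds the growth of traces per token using only the width and the number of scores.

**Corollary 2 (Trace growth and crossover).** *Consider a dot-product head of width $d$ whose finite global alphabets, after a fixed recovery, produce $C\ge2$ scores. Without any spanning assumption,*
$$D^{\rm real}\le\big(45^{d-1}C^{d+1}\big)^{ms}.\tag{10}$$
*If both alphabets span and $\bar c\ge2$, then*
$$s_{\rm crit}\le d+1+(d-1)\frac{\log45}{\log C}.\tag{11}$$
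*Conversely, take the alphabets of Proposition 2 and admit all independent query and key assignments. For $s\ge d$, this finite model satisfies*
$$D^{\rm real}\ge\big(C^{d+1}/4\big)^{m(s-d)},\qquad s_{\rm crit}\ge d+1-\frac{\log4}{\log C}.\tag{12}$$

At fixed width, the largest crossover over spanning alphabets therefore tends to $d+1$ as $C\to\infty$. The basis argument alone gives the upper bound $2d$.

## 5 Conclusion

For spanning alphabets, dot-product collapse reduces to a multiplication problem in one channel, up to a constant factor for each further channel. This determines the least number of scores within an absolute constant and gives the largest limiting crossover of the two-budget envelope.

These are worst-case results about exact scores, and they make no prediction about trained accuracy. The last bound in (6) improves on $C^{2d}$ only when $d\ge2$ and $C>45$. We do not determine whether the accumulated factor $45^{d-1}$ can be replaced by a polynomial in $d$, uniformly over score sets.

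## A Complete Proofs for the Collapse Bounds

### A.1 Rank distance between queries

Let $U$ be finite, and let $V_0$ be a nonempty finite set of keys, each with at most $C$ scores on $U$. For $v\in V_0$, list its distinct scores in increasing order. Let $r_v(u)\in\{1,\dots,C\}$ be the position of $\langle u,v\rangle$ in that list. Define
$$\delta(u,u')=\mathbb E_{v\in V_0}|r_v(u)-r_v(u')|,\qquad \mathcal N_R(u)=\{u'\in U:\delta(u,u')\le R\}.$$
All random choices below are uniform. A key *ties* two queries if it gives them equal scores.

**Lemma A.1 (Grouping a line).** For $R>0$, the points of $U$ on any affine line can be partitioned into at most $C/R+1$ groups of $\delta$-diameter at most $R$.

*Proof.* List the points in order along the line as $u_1,\dots,u_k$. Each $r_v$ is monotone along this list, so for $i\le j$,
$$\delta(u_1,u_j)=\delta(u_1,u_i)+\delta(u_i,u_j).$$
The numbers $y_i=\delta(u_1,u_i)$ therefore lie in $[0,C-1]$ and satisfy $\delta(u_i,u_j)=|y_i-y_j|$. Group the points by $\lfloor y_i/R\rfloor$. □

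**Lemma A.2 (Small neighborhoods).** Let $R\ge1$. Suppose that any two distinct queries are tied by at most a fraction $1/(10R)$ of $V_0$. Then $|\mathcal N_R(u)|\le10R$ for every $u\in U$.

*Proof.* Put $n=|\mathcal N_R(u)|$. For $v\in V_0$ and $z\in\mathbb Z$, let $p_v(z)$ be the fraction of points $x\in\mathcal N_R(u)$ with $r_v(x)-r_v(u)=z$. Two independent points of this neighborhood coincide with probability $1/n$. The hypothesis therefore gives
$$\mathbb E_v\sum_zp_v(z)^2\le\frac1n+\frac1{10R}.\tag{13}$$

Set $\phi(z)=\max\{3R-|z|,0\}$. Every point of the neighborhood is within distance $R$ of $u$, so
$$\mathbb E_v\sum_zp_v(z)\phi(z)\ge3R-R=2R.\tag{14}$$
The function $\phi^2$ is convex on $[0,\infty)$. Thus $\phi(z)^2\le\int_{z-1/2}^{z+1/2}\phi^2$ for each integer $z\ge1$, and
$$\sum_z\phi(z)^2\le9R^2+\tfrac23\big(3R-\tfrac12\big)^3\le18R^3+\tfrac32R\le20R^3.$$
Applying Cauchy–Schwarz to (14) and using (13), we obtain
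$$4R^2\le20R^3\Big(\frac1n+\frac1{10R}\Big).$$
This rearranges to $n\le10R$. □

### A.2 Projection onto a key hyperplane

*Proof of Proposition 1.* Let $\mathcal H$ be the finite family of linear hyperplanes spanned by elements of $V$. Since $V$ spans, every nonspanning subset of $V$ lies in a member of $\mathcal H$. In particular, every single key does, because $d\ge2$. For $H\in\mathcal H$, define
$$\mu(H)=\frac{|V\cap H|}{|V|},\qquad t(H)=\frac{|U|}{|\pi_H(U)|}.$$
Suppose that (4) fails for every $H\in\mathcal H$. Then
$$t(H)>45C\mu(H)\qquad(H\in\mathcal H).\tag{15}$$
Every affine line contains at most $C$ queries, since some key acts injectively on it. Hence $t(H)\le C$, and (15) gives $\mu(H)<1/45$.

**Splitting the keys.** Put
$$\lambda(v)=\max\{\mu(H):H\in\mathcal H,\ v\in H\}.$$
Choose a median $\lambda$ among these values. Then $0<\lambda<1/45$, and each of
$$V_0=\{v:\lambda(v)\le\lambda\},\qquad V_1=\{v:\lambda(v)\ge\lambda\}$$
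contains at least half of $V$. The family $\mathcal H_1=\{H\in\mathcal H:\mu(H)\ge\lambda\}$ covers $V_1$, so
$$\sum_{H\in\mathcal H_1}\mu(H)\ge\tfrac12.\tag{16}$$

Consider distinct queries $u,u'$. The keys in $V_0$ that tie them are orthogonal to $u-u'$, so they lie in a common $H\in\mathcal H$. If there is such a key $v$, then $\mu(H)\le\lambda(v)\le\lambda$. Thus at most $\lambda|V|\le2\lambda|V_0|$ keys of $V_0$ tie $u$ and $u'$.

**Choosing the radius.** Any key ties two independent random queries with probability at least $1/C$, by Cauchy–Schwarz. Averaging over $V_0$ gives
$$\frac1C\le\frac1{|U|}+2\lambda<\frac1{6C}+2\lambda,$$
so $\lambda>5/(12C)$. Set $R=1/(20\lambda)$. Then
$$1<R<\frac{3C}{25},\qquad 2\lambda=\frac1{10R}.$$
Use the rank distance defined by $V_0$. Lemma A.2 yields
$$|\mathcal N_R(u)|\le10R\qquad(u\in U).\tag{17}$$

**Counting neighbors.** Fix $H\in\mathcal H_1$. The set $U$ lies on $|\pi_H(U)|$ lines perpendicular to $H$. Lemma A.1 splits the queries on each line into at most
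$$\frac CR+1\le\frac{28C}{25R}$$
groups. Let $G_H(u)\subseteq\mathcal N_R(u)$ be the group containing $u$.

In a partition of $U$ into $g$ groups, the group of a random point has expected size at least $|U|/g$, by Cauchy–Schwarz. Together with (15), this gives
$$\mathbb E_u|G_H(u)|\ge\frac{25R}{28C}\,t(H)>\frac{25\cdot45}{28}R\mu(H)>40R\mu(H).$$
Since $1=20R\lambda\le20R\mu(H)$, it follows that
$$\mathbb E_u|G_H(u)\setminus\{u\}|>20R\mu(H).$$
Distinct linear hyperplanes have distinct normal directions. For fixed $u$, the sets $G_H(u)\setminus\{u\}$ are therefore disjoint. Summing over $\mathcal H_1$ and using (16),
$$\mathbb E_u|\mathcal N_R(u)|>20R\sum_{H\in\mathcal H_1}\mu(H)\ge10R.$$
This contradicts (17). □

### A.3 The one-channel reduction

*Proof of Theorem 1.* Let $(U,V)$ attain $F_{d-1}(S)$, and set
$$U'=U\times S,\qquad V'=(V\times\{0\})\cup\{e_d\}.$$
All scores of this pair lie in $S$. Both sets span $\mathbb R^d$, where for $U'$ we use $|S|\ge2$. Hence $F_d(S)\ge CF_{d-1}(S)$. In particular, (3) gives $F_j(S)\ge C$ for every $j\ge1$.

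Now let $(U,V)$ attain $F_d(S)$. If both sets have at most $6C$ elements, then
$$|U||V|\le36C^2\le45CF_{d-1}(S).$$
Otherwise, by symmetry, assume $|U|>6C$ and choose $H$ by Proposition 1. Both $\pi_H(U)$ and $V\cap H$ span $H$. Their scores lie in $S$, since $\langle\pi_Hu,v\rangle=\langle u,v\rangle$ for $v\in H$. Thus
$$\frac{|U||V|}{45C}\le|\pi_H(U)|\,|V\cap H|\le F_{d-1}(S).$$
This proves (5). Iteration and (3) give (6). □

### A.4 Decoder constructions and bounds

*Proof of Proposition 2.* For $k\ge2$, let
$$\Gamma_k=\{0\}\cup\{2^j:0\le j\le k-2\},$$
a set of size $k$. Put $x=\lfloor C/2\rfloor+1$ and $y=\lceil C/2\rceil+1$. Then $x,y\ge C/2$ and $\Gamma_x\Gamma_y=\Gamma_C$. Define
$$\begin{aligned}
U&=\big(\Gamma_C^{\,p-1}\times\Gamma_x\times\{0\}^{d-p}\big)\cup\{e_{p+1},\dots,e_d\},\\
V&=\big(\{0\}^{p-1}\times\Gamma_y\times\Gamma_C^{\,d-p}\big)\cup\{e_1,\dots,e_{p-1}\},
\end{aligned}$$
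where powers of sets are Cartesian. Both sets contain the standard basis and satisfy (7). Every Hadamard product has at most one nonzero coordinate, and that coordinate lies in $\Gamma_C$. Coordinate $p$ realizes all of $\Gamma_C$, so there are exactly $C$ scores.

In (1), take $\beta=\vartheta=1$, $w_0=0$ and $T=2C-2$. Drive $0$ produces no spike. For an integer $t$ with $C\le t\le T$, drive $1/t$ produces a spike at time $t$ and no other, because $2t>T$. Its decoded value is $2^{t-C}$. These drives realize every element of $\Gamma_C$.

Give each token $2d$ input coordinates, with the first $d$ driving the query neurons and the rest driving the key neurons. The inputs corresponding to $U\times V$ expose exactly the stated alphabets. □

*Proof of Theorem 2.* A spanning pair with one score has $|U|=|V|=1$. In every other case, (6) gives the lower bound in (8).

For the upper bound, apply Proposition 2 with
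$$C=\big\lceil(4N)^{1/(d+1)}\big\rceil,\qquad\text{so that}\qquad 2\le C\le3N^{1/(d+1)}.$$
For odd $d$ and prescribed size $n\ge d$, instead take $p=(d+1)/2$ and $C=\lceil(2n)^{1/p}\rceil\le3n^{1/p}$. Both alphabets then have at least $n$ elements. Retain $n$ elements of each, including the standard basis.

A Hadamard product determines its dot product, so the lower bound transfers to that channel. The construction has at most $dC$ Hadamard products, which gives the corresponding upper bound. □

*Proof of Corollary 1.* The score set $S$ lies in $\{0,\dots,dT^2\}$. Let $X,Y$ attain $F_1(S)$. Multiplying $X$ by a nonzero element of $Y$ makes it a set of nonnegative integers. Divide this set by its greatest common divisor and rescale $Y$ inversely, preserving $XY$. Bézout's identity then shows that $Y$ also consists of integers, and these are nonnegative.

Each nonzero score has at most $\tau$ representations as $xy$. At most $|X|+|Y|\le2C$ pairs have product zero. Hence $F_1(S)\le(\tau+2)C$, and (6) gives (9).

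The classical divisor bound states that $n$ has $O_\varepsilon(n^\varepsilon)$ divisors for every $\varepsilon>0$. Thus $\tau=T^{o(1)}$ at fixed $d$. Finally, the full grid has $(T+1)^{2d}$ pairs and $C\le dT^2+1\le d(T+1)^2$ scores. □

### A.5 Attention traces

*Proof of Corollary 2.* Delete repeated rows and columns from the global score table. The remaining matrix has rank $r$ with $1\le r\le d$. A rank factorization expresses it as the score table of a spanning pair in $\mathbb R^r$. By (6), it has at most $45^{d-1}C^{d+1}$ entries. A trace is determined by choosing one of its rows and one of its columns at each of the $ms$ token slots. This proves (10).

If $\bar c=B_QB_K$, then $s_{\rm crit}=1$ and (11) holds. Otherwise $\bar c=C$, and for spanning alphabets,
$$B_QB_K\le|U||V|\le45^{d-1}C^{d+1}.$$
Substitution in (2) proves (11).

For the converse, fix both the query and the key at token $i\le d$ to be $e_i$, in every retained state. Their scores reveal all coordinates of the remaining operands. The $(|U||V|)^{m(s-d)}$ remaining assignments therefore give distinct traces. In this model, $B_QB_K=|U||V|\ge C^{d+1}/4$ and $\bar c=C$, which proves (12). □
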